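# How Little Exploration Is Enough: An Exact Threshold for Bandit-Guided Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

ADAMAB grows a training set by adding $b$ samples per round from one of $K$ classes. It picks the class that best aligns the training gradient with the class-balanced gradient, after adding an exploration bonus with coefficient $\alpha$. We determine exactly how small $\alpha$ can be. Suppose that $K\ge4$, the balanced loss is smooth and nonnegative, and any two sample gradients differ by at most $\zeta$. The threshold is
$$\alpha^*=b\zeta^2\,\frac{(K-m)(m-1)^2}{mK^{5/2}},\qquad m=\lfloor K/2\rfloor+1 .$$
For $\alpha\ge\alpha^*$, the class proportions always become uniform and training converges up to sampling error. For every $\alpha<\alpha^*$, there is a noiseless, smooth, strongly convex instance on which the gradient stays bounded away from zero forever. For $K\ge11$, this failure can start from a balanced set with any number of shots. For $K\ge6$, we also give matching bounds on the worst-case gradient shifting below the threshold. Finally, for $K\ge11$, the oracle that always minimizes the *true* shifting can asymptotically keep it at $(1-2/\sqrt K)\zeta$ or more, although no training set has shifting above $\zeta$.

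## 1. Introduction

When training data can be generated on demand, the learner must decide what to generate. An appealing rule is to add whatever brings the training gradient closest to the gradient of the target loss. The distance between these two gradients is called the *gradient shifting*, and it controls the convergence of gradient descent.

Tang et al. [1] build ADAMAB on this rule. Their convergence bound contains a residual term: the shifting left by the best available class. They regard this term as usually negligible, and introduce exploration to compensate for errors in estimating it. Their proof enlarges the natural confidence bound by the square root of the dataset size. They argue that this relaxation is necessary because their analysis breaks down without it, but give no instance on which the algorithm fails.

This leaves two questions. How far can the exploration be reduced? And would greedy selection suffice if the shifting were known exactly?

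In this paper, we answer both in the worst case. A minimum amount of exploration is needed even when there is nothing to estimate. Adding data moves the model, which changes the class gradients and hence the next selection. This feedback can make a few classes take turns being selected while the others stay underrepresented forever.

Our contributions are as follows, where $\zeta$ bounds the distance between sample gradients.

1) We find **the exact exploration threshold $\alpha^*$ for every $K\ge4$**, including the critical case (Theorem 1). Strictly above it, the class counts stay within a constant of round-robin augmentation. Below it, ADAMAB can fail on noiseless strongly convex losses.

2) We give **matching bounds on the residual shifting below the threshold** for $K\ge6$ (Theorem 2).

3) We show that **the greedy oracle can have nearly the largest possible shifting** (Theorem 3). This holds for $K\ge11$, from any number of shots per class, and also for the unrelaxed confidence bound.

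## 2. Related Works

### 2.1 Data Selection by Gradient Matching

Gradient matching underlies coreset selection [2] and online data mixing [3]. The closest negative result we know is due to Das et al. [4]. They give a one-dimensional quadratic on which one-step domain reweighting is misled when the model starts far from the optimum. Our failure persists for all time, with a training gradient that tends to zero and a target that is the uniform mixture of the classes. The ADAMAB analysis [1] gives a sufficient exploration coefficient. We know of no earlier lower bound on that coefficient.

### 2.2 Herding and Bandit Optimization

With frozen gradients, greedy minimization of the shifting is a form of herding [5], which is closely related to the Frank–Wolfe method [6]. Berthet and Perchet [7] combine Frank–Wolfe with confidence bounds to minimize a fixed convex function of the sampling proportions. Those guarantees concern a fixed objective, whereas here the objective moves with the model.

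### 2.3 Cycling in Learning Dynamics

Responding greedily to accumulated counts resembles fictitious play, which can cycle, as Shapley showed [8]. His example suggested ours. We also borrow the idea of serving classes in turn from switched server systems [9], and the idea of prescribing gradients along a trajectory from resisting-oracle arguments [10]. We realize such dynamics with fixed strongly convex losses, for every coefficient below the threshold.

## 3. Methodology

### 3.1 Problem Definition and Challenges

Class $k$ has loss $L_k(w)=\mathbb E[l(x;w)\mid k]$, and the target is $L=\frac1K\sum_kL_k$. The initial set contains every class. It is *balanced* if all class counts are equal. We write $b$ for the number of samples added per round, denoted $\Delta n$ in [1].

At the start of round $t$, let $n_k$ be the class counts, $n=\sum_kn_k$ and $n'=n+b$. Let $\hat g_k$ be the average gradient at $w_t$ of the stored samples of class $k$, and put
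$$\bar g=\frac1K\sum_k\hat g_k,\qquad v_k=\hat g_k-\bar g,\qquad S=\sum_kn_kv_k .$$
The estimated shifting after augmenting class $C$ is $\hat\delta_t(C)=\|S+bv_C\|/n'$. ADAMAB minimizes $\hat\delta_t^2(C)-\alpha/\sqrt{n'n_C}$, or equivalently
$$J_C=\|S+bv_C\|^2-\alpha\,(n')^{3/2}n_C^{-1/2}.\tag{1}$$
Ties are broken arbitrarily. The algorithm adds $b$ samples of the selected class and sets $w_{t+1}=w_t-\eta g_t$, where $g_t$ is the average gradient of the enlarged set.

We also allow a schedule $\alpha=\alpha(n')\ge0$. The unrelaxed confidence bound of [1, Remark 1], with a fixed coefficient, corresponds to $\alpha(n)\propto n^{-1/2}$.

**Assumption 1 (Smoothness).** $L\ge0$ has a $\beta$-Lipschitz gradient, and $0<\eta\le1/\beta$.

**Assumption 2 (Bounded gradient diameter).** $\|\nabla l(x;w)-\nabla l(x';w)\|\le\zeta$ for all $x,x',w$.

The bound $\|\nabla l\|_\infty\le G$ used in [1] implies Assumption 2 with $\zeta=2\sqrt d\,G$ in dimension $d$. Under Assumption 2, the true shifting $\delta_t=\|g_t-\nabla L(w_t)\|$ is at most $\zeta$ for every training set. Under Assumption 1, Theorem 1 of [1] states that
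$$\min_{t\le T}\|\nabla L(w_t)\|^2\le\frac{2L(w_1)}{\eta T}+\frac1T\sum_{t\le T}\delta_t^2.\tag{2}$$

We write $\xi_t=\|\bar g-\nabla L(w_t)\|$ for the sampling error. An instance is *noiseless* if every sample of class $k$ has loss $L_k$. Then $\xi_t=0$, the estimated shifting is exact, and $\alpha=0$ gives the greedy oracle.

A counterexample faces **two challenges**:

1. **The gradients must keep moving.** Since $\sum_kv_k=0$, some class has $\langle S,v_C\rangle\le0$. With frozen gradients, greedy selection increases $\|S\|^2$ by at most $b^2\zeta^2$ per round, so the shifting vanishes.
2. **The losses are fixed.** The motion must come from gradient descent itself. Strong convexity excludes both spurious local minima and unstable descent steps.

### 3.2 The Exploration Threshold

Fix $K$, $b$, $\zeta$, $\beta$, $\eta\le1/\beta$ and the exploration schedule. A **$c$-hard instance** is a noiseless instance, together with an initial set and an initial model, with the following properties. Its class losses are nonnegative, $\beta$-smooth and strongly convex on $\mathbb R^d$ with $d\le2K$. It satisfies Assumption 2. Under every tie-breaking rule,
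$$\|\nabla L(w_t)\|\ge c\zeta\ \text{ for all }t\ge1,\qquad \liminf_{t\to\infty}\min_C\hat\delta_t(C)\ge c\zeta .$$

Define
$$\Lambda(j)=\frac{(K-j)(j-1)^2}{j},\qquad m=\lfloor K/2\rfloor+1,\qquad \gamma^*=\frac{\Lambda(m)}{K^{5/2}},\qquad\alpha^*=b\zeta^2\gamma^*.$$

**Theorem 1 (Exact threshold).** *Let $K\ge4$ and let $\alpha$ be constant.*

*(a) Under Assumptions 1 and 2, the following holds on every sample path. If $\alpha>\alpha^*$, then $\max_k|n_k-n/K|=O(1)$ and*
$$\min_{t\le T}\|\nabla L(w_t)\|^2\le O(1/T)+\frac2T\sum_{t\le T}\xi_t^2 .$$
*If $\alpha=\alpha^*$, the same holds with $O(\sqrt n)$ and $O(\log T/T)$ in place of $O(1)$ and $O(1/T)$. The constants depend only on $K,b,\zeta,\alpha,\eta,L(w_1)$ and the initial counts.*

*(b) If $0\le\alpha<\alpha^*$, a $c$-hard instance exists for some $c>0$. If $K\ge11$, its initial set can be balanced with any prescribed number of shots per class.*

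We prove (a) in Appendix A and (b) in Appendix B. The sampling term in (a) is zero on noiseless instances. It tends to zero almost surely if the gradients of each class obey a strong law of large numbers uniformly in $w$.

We have $\alpha^*\le b\zeta^2/(4\sqrt K)$, with asymptotic equality as $K\to\infty$. The proof in [1] takes $b=1$ and $\alpha=\zeta^2\sqrt{2\log(2T^4d)}$, with $\zeta=2\sqrt d\,G$. That coefficient exceeds the threshold by a factor of at least $4\sqrt{2K\log(2T^4d)}$.

Theorem 1 also limits what tuning can achieve. Every constant coefficient that guarantees convergence forces the class proportions to become uniform on every instance.

### 3.3 The Error Floor below the Threshold

The worst case is described by three parameters. Call $(j,s,h)$ *admissible* if $j\in\{1,\dots,K-1\}$, $0<s<1-j/K$ and $0\le h\le1-1/j$. Set
$$\ell=K-j,\qquad p_+=\frac1K+\frac sj,\qquad p_-=\frac1K-\frac s\ell,$$
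$$\Pi=p_-^{-1/2}-p_+^{-1/2},\qquad D=s\Big(1-\frac1j-h\Big).\tag{3}$$

To interpret these quantities, take $\zeta=1$. Let $j$ *favored* classes each have share $p_+$, and let $\ell$ *starved* classes each have share $p_-$. Along one direction, place the gradient of one favored class at $0$, those of the other favored classes at $1$, and those of the starved classes at $h$. The shifting is then $D$. For large $n$, the favored class at $0$ beats the starved classes when $2hD>(\alpha/b)\Pi$.

For $\gamma>0$, define
$$\Phi_K(\gamma)=\sup\{D:\ (j,s,h)\text{ admissible},\ 2hD\ge\gamma\Pi\},\qquad\sup\emptyset=0 .$$

**Theorem 2 (Worst-case floor).** *Let $K\ge6$ and $\gamma>0$.*

*(a) If $\alpha(n)\ge\gamma b\zeta^2$ for all large $n$, then under Assumption 2 every sample path satisfies $\liminf_t\min_C\hat\delta_t(C)\le\zeta\,\Phi_K(\gamma)$.*

*(b) If $\limsup_n\alpha(n)<\gamma b\zeta^2$, a $c$-hard instance exists for every $0<c<\Phi_K(\gamma)$. Its initial set need not be balanced.*

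For constant $\alpha>0$, the worst-case floor is therefore exactly $\zeta\Phi_K(\alpha/(b\zeta^2))$ wherever $\Phi_K$ is continuous. Since $\Phi_K$ is monotone, this covers all but at most countably many values of $\alpha$.

**Theorem 3 (Failure of the greedy oracle).** *Let $K\ge11$ and $\alpha(n)\to0$. For any prescribed number of shots per class, there is a $(1-2/\sqrt K)$-hard instance with a balanced initial set.*

Theorem 3 covers the greedy oracle and the unrelaxed confidence bound. More generally, the relaxation factor $\sqrt n$ of [1] cannot be replaced by any factor that is $o(\sqrt n)$. On the same instances, round robin has $\delta_t=O(1/t)$, so (2) gives it the rate $O(1/T)$.

## 4. Numerical Values

The table evaluates the threshold for the settings reported in [1]. The entries are rounded values of our formula, not new experiments.

| Dataset | MultiWD | FQS | TREC | OxfordPets | Flowers102 | CUB200 |
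|---|---|---|---|---|---|---|
| $K$ | 6 | 13 | 30 | 37 | 102 | 200 |
| $b$ | 5 | 5 | 5 | 3 | 2 | 2 |
| Reported $\alpha$ | 100 | 100 | 30 | 100 | 30 | 100 |
| $\alpha^*/\zeta^2$ | 0.255 | 0.253 | 0.200 | 0.111 | 0.048 | 0.035 |
| Largest $\zeta$ with $\alpha\ge\alpha^*$ | 19.8 | 19.9 | 12.3 | 30.1 | 25.1 | 53.7 |

Gradient diameters are not reported in [1], so we cannot say on which side of the threshold those runs lie. Our bound on the class counts does not use the update rule for $w_t$, so it also applies to the Adam optimizer used there.

## 5. Conclusions

For $K\ge4$ and gradient diameter $\zeta$, ADAMAB with a constant coefficient converges on all smooth, nonnegative, noiseless instances if and only if $\alpha\ge\alpha^*$. Its bonus stabilizes the feedback between data and model, and exact knowledge of the shifting cannot replace it.

These are worst-case statements, sharp in terms of $\zeta$ rather than $dG^2$. Our hard instances have large condition number and large initial loss, and they are not the cross-entropy calibrator of [1]. We leave open the threshold for a fixed condition number, and the threshold for balanced starts with $K\le10$.

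## References

[1] M. Tang, Y. Yu, A. Ding, M. Baran Pouyan, T. Belkhouja, Y. Bao. Adaptive data augmentation with multi-armed bandit: Sample-efficient embedding calibration for implicit pattern recognition. arXiv:2602.19385, 2026.

[2] K. Killamsetty, D. Sivasubramanian, G. Ramakrishnan, A. De, R. Iyer. GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training. ICML, 2021.

[3] S. Fan, D. Grangier, P. Ablin. Dynamic gradient alignment for online data mixing. arXiv:2410.02498, 2024.

[4] R. Das, N. Patel, M. Razaviyayn, V. Mirrokni. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510, 2026.

[5] M. Welling. Herding dynamical weights to learn. ICML, 2009.

[6] F. Bach, S. Lacoste-Julien, G. Obozinski. On the equivalence between herding and conditional gradient algorithms. ICML, 2012.

[7] Q. Berthet, V. Perchet. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. arXiv:1702.06917, 2017.

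[8] L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*, 1964.

[9] C. Chase, J. Serrano, P. J. Ramadge. Periodicity and chaos from switched flow systems. *IEEE Transactions on Automatic Control*, 1993.

[10] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

## Appendix A. Convergence Analysis

Dividing gradients by $\zeta$ and $\alpha$ by $\zeta^2$ preserves the selections, so we take $\zeta=1$. In a given round, write
$$p_k=n_k/n,\qquad x_k=p_k-1/K,\qquad s=\sum_{x_k>0}x_k,\qquad\hat\delta=\|S\|/n .$$
Then $S/n=\sum_kx_k\hat g_k$. Assumption 2 gives
$$\hat\delta\le s,\qquad|\hat\delta_t(C)-\hat\delta|\le b/n',\qquad\delta_t\le\hat\delta+b/n'+\xi_t.\tag{4}$$

### A.1 Selecting a Leading Class

Call a round *leading* if the selected class $C$ has $x_C>0$ and $n_C\ge\max_kn_k-b$. In such a round, let $\ell$ be the number of classes with $x_k<0$, put $j=K-\ell$, and define $p_\pm$ and $\Pi$ by (3).

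**Lemma 1.** *In a leading round with $\alpha\ge\gamma b$, there is $h\in[-1,1]$ such that*
$$\hat\delta\le s\Big(1-\frac1j-h\Big)+\frac bn,\qquad \gamma\Pi\le2h\hat\delta+\Big(1+\frac{\gamma K^{3/2}}2\Big)\frac bn.\tag{5}$$

*Proof.* Choose a unit vector $u$ with $S=\|S\|u$, and put
$$h=\sum_{x_k<0}\frac{|x_k|}s\langle u,\hat g_k-\hat g_C\rangle .$$
Since $\sum_kx_k=0$,
$$\hat\delta=\sum_kx_k\langle u,\hat g_k-\hat g_C\rangle\le s-x_C-sh .$$
A leading class has $x_C\ge s/j-b/n$. This proves the first inequality.

If $x_k<0$, then $n_k<n_C$. Expand $J_k\ge J_C$, use $\|v_k\|\le1$ and $n'\ge n$, and divide by $bn$:
$$2\hat\delta\,\langle u,\hat g_k-\hat g_C\rangle+\frac bn\ge\gamma\big(p_k^{-1/2}-p_C^{-1/2}\big).$$
Average over these $k$ with weights $|x_k|/s$. By Cauchy–Schwarz, the weighted mean of $p_k$ is
$$\frac1K-\frac1s\sum_{x_k<0}x_k^2\le p_- .$$
By Jensen's inequality, the weighted mean of $p_k^{-1/2}$ is at least $p_-^{-1/2}$. Finally, $p_C\ge\max\{1/K,\,p_+-b/n\}$ implies $p_C^{-1/2}\le p_+^{-1/2}+K^{3/2}b/(2n)$. ∎

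**Lemma 2.** *Let $K\ge4$. There is $c_K>0$ such that, for $1\le j\le K-1$ and $0<s<1-j/K$,*
$$\Pi\ge2\sqrt K\,s,\qquad \gamma^*\Pi\ge\frac s2\Big(1-\frac1j\Big)^2+c_Ks^2 .$$

*Proof.* Let $A_\pm=\sqrt{Kp_\pm}$. Then $\ell A_-^2+jA_+^2=K$ and $A_+^2-A_-^2=K^2s/(j\ell)$. Hence
$$\Pi=\frac{K^{5/2}s}{2W},\qquad\text{where }W=\tfrac12j\ell A_-A_+(A_-+A_+).$$
The AM–GM inequality gives $\sqrt{j\ell}A_-A_+\le K/2$, and Cauchy–Schwarz gives $\sqrt{j\ell}(A_-+A_+)\le K$. Thus $W\le K^2/4$, which proves the first claim.

For the second claim, we have
$$\gamma^*\Pi-\frac s2\Big(1-\frac1j\Big)^2=\frac s{2W}\Big[\Lambda(m)-\Big(1-\frac1j\Big)^2W\Big].$$
It suffices to bound the bracket below by a positive multiple of $s$.

*Case $j\le K/2$.* Since $s<1$, it is enough that $(1-1/\lfloor K/2\rfloor)^2K^2/4<\Lambda(m)$. For even $K$, this reads $(K-2)^2<(K-2)K^2/(K+2)$, which holds. For odd $K$, it reads $K^2(K-3)^2(K+1)<(K-1)^5$. This follows by multiplying $K^2(K-3)<(K-1)^3$ and $(K-3)(K+1)<(K-1)^2$.

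*Case $j>K/2$.* Here
$$Q:=\frac{A_-^2+A_+^2}2=1-\frac{Ks(j-\ell)}{2j\ell}\le1-\frac{2s}K,$$
and $W\le j\ell Q^{3/2}\le j\ell Q$. Therefore $(1-1/j)^2W\le\Lambda(j)(1-2s/K)$, and it remains to check that $\Lambda(j)\le\Lambda(m)$.

The derivative $\Lambda'(j)$ has the sign of $K(j+1)-2j^2$, which is negative for $j\ge K/2+1$. This settles even $K$. For odd $K$ we also need $\Lambda(m+1)\le\Lambda(m)$, which follows from $(K-1)^3(K+3)-(K-3)(K+1)^3=16K$. ∎

### A.2 Proofs of the Upper Bounds

**Proof of Theorem 1(a).** Let $\gamma=\alpha/b\ge\gamma^*$. In a leading round,
$$2h\hat\delta\le\frac s2\Big(1-\frac1j\Big)^2+\frac{2b}n .$$
This is trivial for $h\le0$. For $h>0$, multiply the first inequality of (5) by $2h$ and maximize the resulting quadratic in $h$. The second inequality of (5) and Lemma 2 now give
$$2\sqrt K(\gamma-\gamma^*)s+c_Ks^2\le\big(3+\gamma K^{3/2}/2\big)\,b/n .$$

Let $X=\max_kn_k-n/K$, so that $X\le ns$. At the start of a leading round, $X=O(1)$ if $\gamma>\gamma^*$, and $X=O(\sqrt n)$ if $\gamma=\gamma^*$.

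A round raises $X$ by at most $b$, and only if $n_C>\max_kn_k-b$. Such a round is either leading or starts with $X<b$. By induction, the same bounds on $X$ hold in every round.

Since $|n_k-n/K|\le KX$ and $s\le KX/n$, the bounds on the counts follow, and (4) and (2) give the rates. ∎

**Proof of Theorem 2(a).** By (4), it suffices to bound $\liminf\hat\delta$. If only finitely many rounds are leading, then $X$ is bounded and $\hat\delta\to0$.

Otherwise, take a subsequence of leading rounds on which $j$ is constant and $s,h,\hat\delta$ converge. We use the same letters for the limits, and may assume $\hat\delta>0$, so that $s>0$. By (5), $\Pi$ stays bounded, so $s<1-j/K$. In the limit,
$$0<\hat\delta\le s(1-1/j-h)=D,\qquad0<\gamma\Pi\le2h\hat\delta .$$
Thus $0<h<1-1/j$ and $2hD\ge\gamma\Pi$. It follows that $\hat\delta\le D\le\Phi_K(\gamma)$. ∎

## Appendix B. Construction of Hard Instances

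For an admissible triple, put
$$\mu=\frac{j-1+\ell h}K,\qquad \nu=j-1-j\mu=\frac{\ell(j-1-jh)}K,\qquad r^2=h(2\mu-h).$$
If $h>0$ and $D>0$, then $h<\mu<1$ and $r>0$. All our lower bounds follow from one proposition.

**Proposition 1.** *Let $(j,s,h)$ be admissible with $j\ge3$. Suppose that $\limsup_n\alpha(n)<\gamma b\zeta^2$ and*
$$\gamma\Pi<2hD.\tag{6}$$
*Then a $c$-hard instance exists for every $0<c<D$. Its initial set can be balanced, with any prescribed number of shots, if in addition*
$$\gamma<4h\nu p_-^{3/2},\tag{7}$$
$$h\le\tfrac12,\qquad\nu\ge\tfrac12,\qquad r^2\le\tfrac12(1-1/\ell).\tag{8}$$

Condition (7) implies (6), because $\Pi\le(p_+-p_-)/(2p_-^{3/2})=sK/(2j\ell p_-^{3/2})$.

The model will have three blocks. The block $q$ tracks the class proportions. The block $y$ carries the gradient differences that drive selection. The scalar $z$ is a clock that runs a finite opening script.

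Classes $1,\dots,j$ are favored and the others are starved. Let $p^*$ be the corresponding vector of shares $p_\pm$, and let $p^t$ be the proportions after round $t$.

Throughout, $O(\cdot)$ hides constants depending only on $K,j,s,h,\gamma$. We choose parameters in this order: small $\rho,\varepsilon>0$; a large curvature $B$; a large dataset size $n_*$; the script, of length $T_0$; and a large initial clock value $z_1$.

### B.1 The Losses

**Normalization.** Put $\theta=\eta\beta\le1$. We build an instance with gradient diameter at most $1+2\varepsilon$, smoothness $2B$ and step size $\theta/(2B)$. It works whenever $\alpha(n)\le\gamma b$ for $n\ge n_*$, and it attains any prescribed level below $D$.

This suffices. Replace $L_k(w)$ by $c_1L_k(c_2w)$, with $c_1c_2=\zeta/(1+2\varepsilon)$ and $2Bc_1c_2^2=\beta$. This rescales the trajectory and multiplies gradients by $c_1c_2$. The given schedule corresponds to $(1+2\varepsilon)^2\alpha(n)/\zeta^2$ in the normalized instance. For small $\varepsilon$, the strict inequalities $\limsup\alpha<\gamma b\zeta^2$ and $c<D$ absorb the factors $1+2\varepsilon$. From now on, $\eta=\theta/(2B)$.

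**Profiles.** A *profile* is a $K$-tuple of vectors in the unit ball of $\mathbb R^\ell$ whose pairwise distances are at most $1$. Section B.2 defines a smooth profile-valued map $a^\infty(q)$, and Section B.3 defines profiles $a^1,\dots,a^{T_0}$.

Put $z_t^\circ=(1-\eta\varepsilon)^{t-1}z_1$. Take $z_1$ so large that $z_t^\circ-z_{t+1}^\circ>4$ for $t\le T_0$, and set
$$a(q,z)=\kappa(q)\Big[\sum_{t=1}^{T_0}\phi(z-z_t^\circ)\,a^t+\phi_\infty(z)\,a^\infty(q)\Big].$$
The three cutoffs are smooth and take values in $[0,1]$:

- $\kappa$ has compact support and equals $1$ for $\|q\|\le2$.
- $\phi$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.
- $\phi_\infty$ equals $1$ on $[-1,z^\circ_{T_0+1}+1]$ and vanishes outside $[-2,z^\circ_{T_0+1}+2]$, with transitions of a fixed shape.

The supports in $z$ are disjoint, so $a(q,z)$ is always a profile. Its first two derivatives are bounded by a constant $M$ that depends on $\rho$, but not on $B$, the script or $z_1$.

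**Losses.** Fix a smooth odd function $\psi$ that is the identity on $[-1,1]$, is constant on $[10,\infty)$, and satisfies $0\le\psi'\le1$ and $|\psi''|\le1/4$. Let $\Psi(y)_i=\psi(By_i)/B$. For $w=(q,z,y)\in\mathbb R^K\times\mathbb R\times\mathbb R^\ell$, define
$$L_k(w)=1+\frac\varepsilon2\big(\|q-e_k\|^2+z^2\big)+\frac B2\|y\|^2+\langle\Psi(y),a_k(q,z)\rangle.\tag{9}$$

We have $\|\Psi\|=O(1/B)$. The Hessian block in $y$ lies between $\frac34BI$ and $\frac54BI$. The block in $(q,z)$ is $\varepsilon I+O(M/B)$, and the mixed block is $O(M)$. For large $B$, therefore,
$$L_k\ge0,\qquad\tfrac\varepsilon2I\preceq\nabla^2L_k\preceq2BI .$$
The difference of two class gradients has norm at most $1$ in $y$, and at most $\sqrt2\varepsilon+O(M/B)\le2\varepsilon$ in $(q,z)$.

**Trajectory.** Start from $w_1=(p^0,z_1,0)$. Whatever classes are selected, induction gives $\|By_t\|_\infty\le1$ and $z_t=z_t^\circ$. Indeed, at such a point $\Psi(y_t)=y_t$, the derivative of $\Psi$ is the identity, and $\partial_za=0$. The remaining updates are
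$$By_{t+1}=(1-\eta B)By_t-\eta B\sum_kp^t_k\,a_k(q_t,z_t),$$
$$q_{t+1}=(1-\eta\varepsilon)q_t+\eta\varepsilon p^t+O(\eta M/B).$$

Let $n^{(\tau)}$ be the dataset size after round $\tau$. Since $\|p^\tau-p^{\tau-1}\|\le2b/n^{(\tau)}$,
$$\|q_t-p^{t-1}\|\le O\Big(\frac M{\varepsilon B}\Big)+\sum_{1\le\tau<t}(1-\eta\varepsilon)^{t-1-\tau}\frac{2b}{n^{(\tau)}}.\tag{10}$$
Write $n=n^{(t-1)}$ and split the sum according to whether $n^{(\tau)}\ge n/2$. This bounds the sum by
$$\frac{2b}{\eta\varepsilon}\Big(\frac2n+(1-\eta\varepsilon)^{n/(2b)}\Big).$$
Choosing $B$ and then $n_*$ thus makes (10) as small as we wish whenever $n\ge n_*$.

### B.2 A Trap for the Class Proportions

On a neighborhood of $U=\{q:\|q-p^*\|\le p_-/2\}$, define
$$u_k=12k+\frac1\rho\log\frac{q_k}{p_+}\quad(1\le k\le j),\qquad u_*=12j-6+\frac1\rho\log\frac{\sum_{k>j}q_k}{\ell p_-}.$$
Read favored indices modulo $j$, and put
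$$\Gamma_k=u_k-u_{k-1},\qquad\lambda_k=u_*-u_{k-1}.$$

Choose smooth, compactly supported functions $\chi_k:\mathbb R^K\to[0,1]$ that, on $U$, depend only on $(\lambda_k,\Gamma_k,\Gamma_{k-1})$ and satisfy:

- $\chi_k=1$ if $|\lambda_k|\le2$, $\Gamma_k\le11$ and $\Gamma_{k-1}\ge9$;
- $\chi_k=0$ unless $|\lambda_k|<3$, $\Gamma_k<12$ and $\Gamma_{k-1}>8$.

Fix a unit vector $f_0\in\mathbb R^\ell$, and set
$$a_k^\infty(q)=(1-\chi_k(q))f_0\quad(k\le j),\qquad a_k^\infty(q)=hf_0\quad(k>j).$$

For a favored class $C$, say that the proportions are in **stage $C$** if:

1. $\Gamma_k\le14$ for all $k$, and $\Gamma_k\ge10$ for $k\notin\{C,C+1\}$;
2. $\lambda_{C-1}\ge4$ and $\lambda_C<4$;
3. $\lambda_C>1$ implies $\Gamma_C\ge10$.

At $p^*$ we have $\Gamma_1<0$, $\Gamma_k=12$ for $k\ne1$, $\lambda_1=-6$ and $\lambda_j=6$. So a neighborhood of $p^*$ lies in stage $1$.

**Lemma 3.** *Suppose a round $t>T_0$ starts in some stage, with $n\ge n_*$ and with starved counts differing by at most $b$. Then round $t+1$ starts with the same properties. Moreover, in round $t$, the component of $S/n$ along $f_0$ is at least $D-O(\rho+b/n)$.*

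*Proof.* Let the stage be $C$. We evaluate $\Gamma_k$ and $\lambda_k$ at the current proportions $p$, and $\chi_k$ at $q_t$.

*Step 1: the model reads the proportions accurately.* Since $\sum_k\Gamma_k=0$, conditions 1 and 2 bound all differences among $u_1,\dots,u_j,u_*$ by $O(1)$. Hence the ratios $p_k/p_+$ for $k\le j$ and $\sum_{k>j}p_k/(\ell p_-)$ agree up to a factor $1+O(\rho)$. A weighted mean of these ratios equals $1$, and the starved counts differ by at most $b$. Therefore
$$p=p^*+O(\rho+b/n).$$
By (10) and our choice of parameters, $p$ and $q_t$ lie in the interior of $U$, and their values of each $\Gamma_k$ and $\lambda_k$ differ by at most $1$. Thus
$$|\lambda_k|\le1,\ \Gamma_k\le10,\ \Gamma_{k-1}\ge10\ \Longrightarrow\ \chi_k=1,\tag{11}$$
$$\chi_k>0\ \Longrightarrow\ |\lambda_k|<4,\ \Gamma_k<13,\ \Gamma_{k-1}>7.\tag{12}$$

*Step 2: only $\chi_C$ can be positive.* If $k\notin\{C,C+1\}$, condition 1 gives $u_{k-1}\le u_{C-2}$. Then $\lambda_k\ge\lambda_{C-1}\ge4$, so $\chi_k=0$.

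If $\chi_{C+1}>0$, then $\Gamma_C>7$. By conditions 2 and 3, either $\lambda_C\le1$, or $\lambda_C<4$ and $\Gamma_C\ge10$. In both cases $\lambda_{C+1}=\lambda_C-\Gamma_C<-6$, contradicting (12).

*Step 3: the selection.* By Steps 1 and 2, the component of $S/n$ along $f_0$ is $D_t+O(\rho+b/n)$, where
$$D_t=s(1-h-\chi_C/j)\ge D .$$
For a favored class $k$ and a starved class $i$, expanding (1) gives
$$\frac{J_k-J_i}{bn}=2D_t(1-\chi_k-h)+\frac\alpha b\Pi+O(\rho+\varepsilon+b/n).$$
If $\chi_k=0$, the main term is at least $2D(1-h)>0$. If $\chi_k=1$, it is at most $\gamma\Pi-2hD<0$, by (6). We choose the parameters so that the error is smaller than both margins. Then the selected class is either $C$ or starved. It is $C$ if $\chi_C=1$, and it is starved if $\chi_C=0$.

For starved classes $i,i'$, we have $\hat g_i-\hat g_{i'}=-\varepsilon(e_i-e_{i'})$, supported in the $q$ block. On $U$, the map $a^\infty$ is constant in the direction $e_i-e_{i'}$. Consequently
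$$\|S+bv_i\|^2-\|S+bv_{i'}\|^2=2b\varepsilon^2(n_i-n_{i'}).$$
The bonus also prefers the smaller count. So a selected starved class has the least count among the starved classes, and their counts stay within $b$ of each other.

*Step 4: the stages are preserved.* Up to a common shift of all coordinates, selecting $C$ raises only $u_C$, and selecting a starved class raises only $u_*$. For large $n_*$, the increase is at most $1$.

Suppose $C$ is selected. Then $\chi_C>0$, so $\Gamma_C<13$ beforehand. The round raises $\Gamma_C$ to at most $14$ and lowers $\Gamma_{C+1}$. Since $j\ge3$, it leaves $\lambda_{C-1}$ and $\lambda_C$ unchanged. We remain in stage $C$.

Suppose a starved class is selected. Every $\Gamma_k$ is unchanged, and every $\lambda_k$ rises by at most $1$. If $\lambda_C$ crosses $1$, it was in $(0,1]$ beforehand. Then $\Gamma_C>10$, since otherwise (11) would have forced the selection of $C$. So condition 3 is preserved.

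If $\lambda_C<4$ afterwards, we remain in stage $C$. Otherwise $\lambda_C\in[4,5)$ and $\Gamma_C\ge10$, so $\lambda_{C+1}<-5$ and we are in stage $C+1$. ∎

### B.3 Entering the Trap

For the first assertion of Proposition 1, take $T_0=0$. Choose a large initial set with proportions close to $p^*$ and equal starved counts. Lemma 3 then applies from the first round.

For the second assertion, assume (7) and (8), and let the initial set be balanced. Since $r>0$, condition (8) forces $\ell\ge2$. Let $f_{j+1},\dots,f_K$ be the vertices of a regular simplex in $f_0^\perp$, centered at the origin, with $\|f_k\|=r$. By (8), its edges have length at most $1$.

During the script, $q_t$ stays in the probability simplex and $a$ is locally constant. With a superscript $y$ denoting the $y$ block, (1) becomes
$$J_k=\text{const}+\|S^y+bv_k^y\|^2+H(n_k),\qquad H(x)=2b\varepsilon^2x-\alpha(n')^{3/2}x^{-1/2}.$$
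The function $H$ is strictly increasing. The script has three phases.

**Phase I.** Use the zero profile. A class of least count is always selected. Continue until all counts equal a large number $N\ge n_*$.

**Phase II.** For $j$ rounds, use $a_k=0$ for favored classes and $a_k=f_k$ for starved classes. Then $S^y=0$, and only the starved classes pay the additional cost $b^2r^2$. Each favored class is therefore selected once.

**Phase III.** Let $I$ be the largest integer with $KN+jIb\le N/p_-$. For large $N$ we have $I\ge1$. For each $i=1,\dots,I-1$, run through $C=1,\dots,j$, using for one round the profile
$$a_C=0,\qquad a_k=f_0\quad(k\le j,\ k\ne C),\qquad a_k=hf_0+f_k\quad(k>j).$$
This is a profile, because $h^2+r^2=2h\mu\le1$ and $(1-h)^2+r^2=1-2h(1-\mu)\le1$. Its mean is $\mu f_0$.

We show by induction that $C$ is selected. At the start of the round, $n_C=N+ib$, the other favored counts are at least $N+ib$, and the starved counts equal $N$. Hence
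$$S^y=\sum_k(n_k-N)v_k^y=\sigma f_0,\qquad\sigma\ge ib\nu\ge b/2 .$$
For another favored class $k$,
$$J_k-J_C\ge b\big(2\sigma+b(1-2\mu)\big)\ge2b^2(1-\mu)>0 .$$
For a starved class $k$, the choice of $r$ gives
$$\|S^y+bv_k^y\|^2-\|S^y+bv_C^y\|^2=2bh\sigma\ge2h\nu\,b^2i .$$
Since $n'\le N/p_-$ and $\alpha\le\gamma b$,
$$H(N+ib)-H(N)\le\big(2\varepsilon^2+\tfrac12\gamma p_-^{-3/2}\big)b^2i .$$
By (7), $J_k>J_C$ for small $\varepsilon$. This completes the induction.

The script ends with equal starved counts and proportions $p^*+O(b/N)$. These lie in stage $1$ for large $N$, so Lemma 3 applies from then on.

### B.4 Proofs of the Lower Bounds

**Proof of Proposition 1.** By Lemma 3, in every round $t>T_0$ and for every $C$, the component of $(S+bv_C)/n'$ along $f_0$ is at least $D-O(\rho+b/n)$. This gives the required bound on $\liminf_t\min_C\hat\delta_t(C)$. For the selected class, this vector equals $g_t-\nabla L(w_t)$.

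Let $g_t'$ be the $(q,y)$ part of $g_t$. After the script, $(q,y)$ follows gradient descent on mixtures of the functions $L_k(\cdot,0,\cdot)$. A descent step contracts the gradient of the current mixture by a factor $1-\eta\varepsilon/2$. Updating the mixture changes that gradient by at most $2b/n^{(t+1)}$. Therefore
$$\|g'_{t+1}\|\le(1-\eta\varepsilon/2)\|g_t'\|+2b/n^{(t+1)},\qquad\|g'_{T_0+1}\|=O(1).$$
So $g_t'\to0$, at a rate independent of $z_1$ and of the tie-breaking.

There is thus a time $T_1$, independent of $z_1$, after which $\|\nabla L(w_t)\|\ge D-O(\rho)$. For $t\le T_1$, the $z$ component of $\nabla L(w_t)$ equals $\varepsilon z_t^\circ$, which is at least $1$ when $z_1$ is large. Since $\rho$ can be arbitrarily small, the proposition follows. ∎

**Proof of Theorem 1(b).** Take $j=m\ge3$ and $h=(m-1)/(2m)$. Then $\nu=\ell(m-1)/(2K)$ and $4h\nu=\Lambda(m)/K$. As $s\to0$, the right side of (7) tends to $\gamma^*$. Choose $\gamma$ with $\alpha/(b\zeta^2)<\gamma<\gamma^*$, and then $s$ so small that (7) holds. Then (6) holds as well, and Proposition 1 gives a hard instance.

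For $K\ge11$ we check (8). Clearly $h<1/2$. Since $\ell\ge5$ and $m-1\ge(K-1)/2$, we have $\nu\ge1/2$. Finally, $r^2=h^2(1+2m/K)$, so the last condition of (8) is equivalent to
$$K^2-10K-16\ge0\quad(K\text{ even}),\qquad3K^3-13K^2-7K+1\ge0\quad(K\text{ odd}).$$
The first holds for even $K\ge12$, and the second for odd $K\ge11$. ∎

**Proof of Theorem 2(b).** Choose an admissible triple with $2hD\ge\gamma\Pi$ and $D>c$. Necessarily $j\ge2$.

If $j=2$, replace the triple by $(3,s',h')$, where
$$s'=s\,\frac{K-3}{K-2},\qquad s'\Big(\frac23-h'\Big)=D .$$
This preserves $p_-$ and $D$, and lowers $p_+$ and hence $\Pi$. For $K\ge6$,
$$s'h'=\tfrac23s'-D\ge\tfrac12s-D=sh,$$
so $h\le h'<2/3$. The new triple is admissible and still satisfies the constraint.

We may therefore assume $j\ge3$. Apply Proposition 1 with a slightly smaller $\gamma$, for which (6) is strict. ∎

**Proof of Theorem 3.** Take $j=\lceil\sqrt K\rceil$, so that $4\le j\le K/2$. We have
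$$\Big(1-\frac jK\Big)\Big(1-\frac1j\Big)=1-\frac{j-1}K-\frac1j>1-\frac2{\sqrt K}.$$
Choose $s$ close to $1-j/K$ and $h\in(0,1/8]$ small, so that $D>1-2/\sqrt K$. Then
$$\nu\ge\tfrac12\big(4\cdot\tfrac78-1\big)>\tfrac12,\qquad r^2\le2h\le\tfrac14\le\tfrac12(1-1/\ell),$$
so (8) holds. Since $\alpha(n)\to0$, we may take $\gamma>0$ small enough for (7), and hence for (6). Proposition 1 applies. ∎

**Remark 1 (Bounded gradients).** The failures also occur under the global gradient bound assumed in [1], for some finite $G$, with convexity in place of strong convexity.

Expand the squares in (9). In the common part $\frac\varepsilon2(\|q\|^2+z^2)+\frac B2\|y\|^2$, continue each coordinate's quadratic linearly outside $[-R,R]$. Take $R>\max\{1,10/B\}$ large enough to cover the trajectory and the support of $a$.

The trajectory and all differences between class gradients are unchanged. The gradients become bounded, and the losses remain bounded below, so adding a constant makes them nonnegative. Outside the support of $a$, each loss is separable and convex. Inside it, the Hessian is the old one with the rows and columns for $|y_i|>R$ set to zero. Convexity and smoothness are therefore preserved.
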